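# Are Nonconvex Losses Created Equal? Neural Collapse at Every Second-Order Critical Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Many alternatives to cross entropy, including the focal loss, are nonconvex in the logits. Zhou et al. (2022) characterized the global minimizers of the unconstrained feature model, for a family of such losses, as *Neural Collapse* (NC) solutions. Their landscape guarantee needs convexity and is only local for the focal loss. We strengthen the conclusion from global minimizers to all second-order critical points, without assuming convexity. For losses that decrease with the true-class probability, our condition is that a scalar function changes sign once. For balanced classes without a bias, this condition is also necessary. In particular, the focal loss has a globally benign landscape for every focusing parameter and every bias penalty whenever $(K-1)\sqrt{n\lambda_W\lambda_H}\le1$. The constant $1$ is optimal uniformly in the number of classes $K$: arbitrarily close above it, spurious local minima appear, and even the global minimizers can fail to be NC solutions. We also obtain benign landscapes for imbalanced classes and, at small weight decay, for the generalized and symmetric cross entropies and the mean absolute error.

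## 1 Introduction

Deep classifiers are trained with many losses besides cross entropy (CE). Label smoothing (LS) [1] is convex in the logits. The focal loss (FL) [2] is not, and neither, in general, are noise-robust losses such as generalized cross entropy (GCE) [3] and symmetric cross entropy (SCE) [4]. One way to compare these losses is to ask whether they lead to *Neural Collapse* [5], in which

1. the last-layer features of each class coincide;
2. the class means form a simplex equiangular tight frame (ETF);
3. the classifier is proportional to the class means.

The standard setting for this question is the *unconstrained feature model* [6, 7]. For CE, Zhu et al. [8] proved that every critical point is an NC solution or a strict saddle when the feature dimension $d$ exceeds $K$. Gu and Shen [9] extended this to $d=K$. Hong and Ling [10] treated CE with imbalanced classes, and Guo et al. [11] computed the minimizers for LS.

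The closest work is that of Zhou et al. [12]. Their Theorem 1 states that the global minimizers are NC solutions for every loss with a *contrastive property*. Their landscape theorem assumes a convex loss. For FL it therefore applies only where every sample has true-class probability at least $0.21$, a region that excludes small initializations once $K\ge5$. They leave the landscape outside this region open, and they conjecture that many other losses, with GCE and SCE among the candidates, produce NC. We know of no later global landscape theorem for these losses in this model.

**Contributions.** Our main result is the following.

> *If the derivative of the loss crosses the level set by weight decay only once, then every second-order critical point is a globally optimal NC solution.*

Theorem 2 proves this under a general first-order condition, and Theorem 3 shows that the scalar criterion is exact without a bias. Theorem 4 treats arbitrary class sizes. Corollaries 1 and 2 apply these results to FL and to the noise-robust losses, and Theorem 5 shows that the FL threshold is sharp.

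We also revisit the global minimizers. Without a bias, Theorem 1 removes the uniqueness assumption of [12, Theorem 1]. With a bias, we show that their statement needs an additional hypothesis, and we supply one.

## 2 The Problem Setup

There are $K\ge2$ classes of sizes $n_1,\dots,n_K\ge1$, with $N=\sum_kn_k$. The data are *balanced* if every $n_k$ equals $n$. Let $y_k$ be the $k$-th standard basis vector and $Y\in\mathbb R^{K\times N}$ the matrix of labels. Put
$$P=I_K-\tfrac1K\mathbf 1\mathbf 1^\top,\qquad v_k=Py_k,\qquad \sigma=\log(K-1).$$
We write $\operatorname{avg}$ for the average over all samples, and $\|\cdot\|$ for the Euclidean or spectral norm.

### 2.1 Training Losses

Let $L_k(z)$ be the loss of logits $z\in\mathbb R^K$ with label $k$. Throughout, the loss is $C^2$, bounded below, unchanged by adding a constant to all logits, and unchanged by permuting logits and labels together. Define the *margin* and the *log-odds of error* by
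$$t_k(z)=z_k-\frac1{K-1}\sum_{j\ne k}z_j,\qquad s_k(z)=\log\sum_{j\ne k}e^{z_j-z_k}.$$
Then $t_k(tv_k)=t$ and $s_k(tv_k)=\sigma-t$. The softmax probability of the true class is $p=1/(1+e^{s_k(z)})$.

A **link loss** has the form $L_k(z)=\psi(s_k(z))$ with $\psi'>0$. Equivalently, it is a function $\ell(p)$ with $\ell'<0$ on $(0,1)$. The main examples are:

| Loss | $\ell(p)$ |
|---|---|
| CE | $-\log p$ |
| FL, $\gamma>0$ | $-(1-p)^\gamma\log p$ |
| GCE, $0<\nu\le1$ | $(1-p^\nu)/\nu$ |
| SCE, $\beta>0$ | $-\log p+\beta(1-p)$ |

GCE with $\nu=1$ is the mean absolute error, up to scale. LS equals CE plus a multiple of $t_k$. It is not a link loss, but Theorem 2 covers it.

### 2.2 The Unconstrained Feature Model

For $W\in\mathbb R^{K\times d}$, $H=[h_{k,i}]\in\mathbb R^{d\times N}$ and $b\in\mathbb R^K$, let $z_{k,i}=Wh_{k,i}+b$. As in [12], the objective is
$$f(W,H,b)=\operatorname{avg}L_k(z_{k,i})+R+\frac{\lambda_b}2\|b\|^2,\qquad R=\frac{\lambda_W}2\|W\|_F^2+\frac{\lambda_H}2\|H\|_F^2. \tag{1}$$
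We always assume $d\ge K-1$, $\lambda_W,\lambda_H>0$ and $\lambda_b\in(0,\infty]$. The value $\lambda_b=\infty$ denotes the model without a bias, in which all terms involving $b$ are dropped. Put $\lambda=\sqrt{\lambda_W\lambda_H}$.

A *second-order critical point* (SOCP) has zero gradient and positive semidefinite Hessian. We call $f$ **benign** if all its SOCPs lie in one orbit of the maps $(W,H,b)\mapsto(WQ,Q^\top H,b)$, with $Q$ orthogonal. Since $f$ is coercive, it has a global minimizer. Hence, if $f$ is benign, its SOCPs are exactly its global minimizers and all other critical points are strict saddles.

For balanced data, define
$$\kappa=(K-1)\lambda\sqrt n,\qquad c=\sqrt{\frac{\lambda_W}{n\lambda_H}},\qquad \phi(t)=L_k(tv_k),\qquad \Phi(t)=\phi(t)+\kappa t.$$
The NC solutions of margin $t\ge0$ are
$$\mathcal{NC}(t)=\{(W,H,0):\ WW^\top=(t/c)P,\ \ H=cW^\top Y\}.$$
This set is a single nonempty orbit, on which $z_{k,i}=tv_k$ and $f=\Phi(t)$. As in [12], we allow the degenerate case $\mathcal{NC}(0)=\{0\}$.

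## 3 Understanding Nonconvex Losses Through Unconstrained Features

### 3.1 A Directional Contrastive Property

In our notation, the contrastive property of [12] has two parts. The first is
$$L_k(z)\ge\phi(t_k(z)),\quad\text{with equality only if the }z_j,\ j\ne k,\text{ are all equal}. \tag{2}$$
The second asks that $\phi(t)+r|t|$ have a unique minimizer, which is nonnegative, for every $r>0$. Every link loss satisfies (2), because $s_k\ge\sigma-t_k$ by Jensen's inequality.

Inequality (2) compares values, so it cannot by itself exclude other critical points. We use a condition on gradients. For balanced data, call $(\mu,t^\star)$ *admissible* if
$$0\le\mu\le\kappa,\qquad t^\star\ge0,\qquad(\kappa-\mu)t^\star=0.$$

**Definition 1 (Directional contrastive property).** A loss is *directionally contrastive* on sets $\Omega_k\subseteq\mathbf 1^\perp$, with admissible pair $(\mu,t^\star)$, if
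$$\langle\nabla L_k(z)+\mu\nabla t_k,\ z-t^\star v_k\rangle>0\qquad\text{for all }k\text{ and }z\in\Omega_k\setminus\{t^\star v_k\}. \tag{3}$$

This is a one-point monotonicity condition, of the kind used for nonconvex M-estimators by Mei, Bai and Montanari [13].

It holds on all of $\mathbf 1^\perp$ for every loss that is strictly convex there and has $\phi'(0)\le0$, including CE and LS. Indeed, let $t^\star$ minimize $\Phi$ on $[0,\infty)$ and put $\mu=-\phi'(t^\star)$. By symmetry $\nabla L_k(t^\star v_k)=-\mu\nabla t_k$, so (3) follows from strict monotonicity of the gradient.

### 3.2 Global Optimality and Landscape Analysis

We begin with the global minimizers.

**Theorem 1 (Global Optimality).** *Let the data be balanced and let the loss satisfy (2). Assume either that*

*(a) for some admissible $(\mu,t^\star)$, the point $t^\star$ minimizes $\phi(t)+\mu t$ over $\mathbb R$; or that*

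*(b) there is no bias, and every minimizer of $\phi(t)+\kappa|t|$ is nonnegative.*

*Then every global minimizer of $f$ lies in $\mathcal{NC}(t)$ for some $t\ge0$.*

Part (b) needs no uniqueness. It applies to every link loss at every weight decay, since $\phi$ is then strictly decreasing. With a bias, the contrastive property alone is insufficient, as Remark 1 below shows.

Our main theorem replaces global minimizers by SOCPs.

**Theorem 2 (NC at Every Second-Order Critical Point).** *Let the data be balanced. Suppose the loss is directionally contrastive, with pair $(\mu,t^\star)$, on sets $\Omega_k$ that contain the class-$k$ logits of every SOCP. (The sets $\Omega_k=\mathbf 1^\perp$ always contain them.) Then*
$$\{\text{SOCPs of }f\}=\{\text{global minimizers of }f\}=\mathcal{NC}(t^\star).$$

For link losses, the hypothesis reduces to a condition in one variable. Put
$$B=\sqrt{2N}\,\lambda/\lambda_b,$$
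so that $B=0$ without a bias.

**Theorem 3 (Single-Crossing Criterion).** *Consider a link loss and balanced data.*

*(a) Suppose some $t^\star\ge0$ satisfies*
$$(t-t^\star)\,\Phi'(t)>0\qquad\text{for all }t\ge-B,\ t\ne t^\star. \tag{4}$$
*Then $f$ is benign and its SOCPs form $\mathcal{NC}(t^\star)$.*

*(b) Without a bias, $f$ is benign if and only if (4) holds for some $t^\star\ge0$.*

Since $\Phi'(t)=\kappa-\psi'(\sigma-t)$, condition (4) concerns only the side of $\kappa$ on which $\psi'$ lies. Away from that level, $\psi'$ may oscillate freely.

For imbalanced data the minimizer need not be an ETF, but the landscape result and within-class collapse persist.

**Theorem 4 (Arbitrary Class Sizes).** *Consider a link loss and put*
$$\theta=N\lambda\sqrt{\frac{K-1}{K\min_kn_k}}.$$
*Suppose there is $s_\theta$ such that $\psi'$ is strictly increasing on $(-\infty,s_\theta]$, $\psi'(s_\theta)=\theta$, and $\psi'>\theta$ on $(s_\theta,\sigma+B]$. Then $f$ is benign, and at every SOCP the features within each class coincide.*

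We now apply these theorems to specific losses.

**Corollary 1 (Globally Benign Landscape with FL).** *Consider FL with any $\gamma>0$ and any $\lambda_b\in(0,\infty]$.*

*(a) For balanced data with $\kappa\le1$, the SOCPs and the global minimizers both form $\mathcal{NC}(t^\star)$, where $t^\star$ is the unique solution of $\psi'(\sigma-t^\star)=\min\{\kappa,\psi'(\sigma)\}$.*

*(b) For arbitrary class sizes with $\theta\le1$, the conclusions of Theorem 4 hold.*

Unlike [12, Corollary 2], this holds on the whole parameter space. The restriction on $\kappa$ is mild: under CE, the minimizer is already zero when $\kappa\ge1-1/K$. For scale, $K=10$, $n=5000$ and $\lambda_W=\lambda_H=5\cdot10^{-4}$ give $\kappa\approx0.32$.

**Corollary 2 (Small Weight Decay).** *Consider a link loss with $\psi''>0$ on $(-\infty,s_1]$ for some $s_1<\sigma$. All losses in Section 2.1's table qualify. Let $m=\min_{[s_1,\sigma+B]}\psi'>0$. If $\theta<m$, the conclusions of Theorem 4 hold. If the data are balanced and $\kappa<m$, the SOCPs form $\mathcal{NC}(t^\star)$ for some $t^\star>0$.*

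Multiplying all three penalties by a common factor leaves $B$ and $m$ unchanged. Both inequalities therefore hold once that factor is small.

These results also determine where training ends.

**Corollary 3 (Gradient Flow).** *If the loss is real analytic, as all the named losses are, and $f$ is benign, then gradient flow converges to a global minimizer from Lebesgue-almost every initialization.*

### 3.3 Sharpness for the Focal Loss

For FL, $\psi'$ increases to a maximum at a point $s_\gamma$ and then decreases to $1$ (Lemma 5). Put $K_\gamma=1+e^{s_\gamma}$. For both $\gamma=2$ and $\gamma=3$, we have $17<K_\gamma<18$. When $K>K_\gamma$, define
$$\kappa_-=\psi'(\sigma),\qquad\kappa_c=\max_{t>0}\frac{\psi(\sigma)-\psi(\sigma-t)}t,\qquad\kappa_+=\psi'(s_\gamma).$$

**Theorem 5 (Sharpness).** *Consider FL with $\gamma>0$ and balanced data. If $K\le K_\gamma$, the model without a bias is benign for every $\kappa$. If $K>K_\gamma$, then $1<\kappa_-<\kappa_c<\kappa_+$ and the following hold.*

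*(a) Without a bias, $f$ is benign if and only if $\kappa\notin[\kappa_-,\kappa_+]$.*

*(b) For every $\lambda_b\in(0,\infty]$ and $\kappa\in(\kappa_-,\kappa_c)$, the origin is a strict local minimizer that is not global.*

*(c) There are an open interval $I\ni\kappa_c$ and $\lambda_0>0$, depending only on $K$ and $\gamma$, with the following property. If $\kappa\in I$ and $\lambda_b<\lambda_0$, then no global minimizer $(W,H,b)$ has $(W,H,0)\in\bigcup_{t\ge0}\mathcal{NC}(t)$.*

*Moreover, $\kappa_c\to1$ as $K\to\infty$ with $\gamma$ fixed.*

Thus, for each $\gamma>0$, the constant $1$ in Corollary 1(a) cannot be replaced by a larger constant independent of $K$. This is true even if one asks only about global minimizers.

**Remark 1.** Theorem 5(c) shows that the conclusion of [12, Theorem 1] can fail for FL on an open set of penalties. It can also fail for a loss that meets both parts of the contrastive property exactly.

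To see this, take $\psi(s)=e^s$ for $s\le\sigma$, extended to a $C^2$ function with $\psi'>0$ and $\sup\psi<K$. Then $\phi$ is strictly decreasing on $\mathbb R$ and strictly convex on $[0,\infty)$, so both parts hold. For $\kappa\ge K-1$, every NC solution has value $(K-1)e^{-t}+\kappa t\ge K-1$. At $(0,0,rv_1)$, however, the average loss is at most $\frac{K-1}K(e^{-r}+\sup\psi)$, which is below $K-1$ for large $r$. This point beats every NC solution when $\lambda_b$ is small.

The step in [12] that fails is Lemma 7, which asserts that the bias is a multiple of $\mathbf 1$ at every critical point. We do not use that lemma.

## 4 Conclusion

A benign NC landscape does not require a convex loss. For link losses it suffices that the derivative cross one level once, and for balanced data without a bias this is necessary as well. The criterion gives the global landscape of FL throughout the range of weight decay in which CE has a nonzero solution. It also confirms the conjecture of [12] for GCE and SCE at small weight decay, in the stronger form that covers all SOCPs.

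**What remains open.** With a bias and $\kappa>1$, we do not classify the FL minimizers completely. For bounded losses, the threshold in Corollary 2 deteriorates as $B$ grows, and we do not claim that it is optimal. All our results concern the unconstrained feature model.

# Appendices

**Organization and basic lemmas.** We first prove two lemmas that hold for all losses. Appendix A collects properties of link losses. Appendix B proves Theorems 1–4, Appendix C the corollaries, and Appendix D Theorem 5.

Write $t_{k,i}=t_k(z_{k,i})$ and $\bar t=\operatorname{avg}t_{k,i}$. Let $G\in\mathbb R^{K\times N}$ have columns $\nabla L_k(z_{k,i})/N$.

**Lemma 1.** *For balanced data, $R=\kappa\bar t+\Delta$ at every point, where*
$$\Delta=\frac{\lambda_H}2\|H-cW^\top PY\|_F^2+\frac{\lambda_W}2\|(I-P)W\|_F^2\ge0.$$
*Without a bias, $R\ge\kappa\operatorname{avg}|t_{k,i}|$.*

*Proof.* We have $t_k(z)=\frac K{K-1}\langle v_k,z\rangle$ and $PY\mathbf 1=0$. Hence
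$$\bar t=\frac{\langle WH,PY\rangle}{n(K-1)}.$$
Expanding the squares with $YY^\top=nI$ gives $\Delta=R-(\lambda/\sqrt n)\langle WH,PY\rangle=R-\kappa\bar t$.

For the last claim, replace $h_{k,i}$ by $-h_{k,i}$ whenever $t_{k,i}<0$. This preserves $R$ and replaces each margin by its absolute value. ∎

The next lemma uses the negative-curvature direction of [8] and the rank observation of [9]. See [14, 15] for the general theory of factored nuclear-norm problems.

**Lemma 2.** *At every critical point, all logits lie in $\mathbf 1^\perp$, and*
$$GH^\top=-\lambda_WW,\qquad W^\top G=-\lambda_HH,\qquad G\mathbf 1=-\lambda_bb\ \text{ (if there is a bias)}, \tag{5}$$
$$\lambda_WW^\top W=\lambda_HHH^\top,\qquad\langle G,WH\rangle=-R. \tag{6}$$
*At every SOCP, $\|G\|\le\lambda$.*

*Proof.* Equations (5) say that $\nabla f=0$. Computing $W^\top GH^\top$ in two ways, and then taking traces, gives (6). Shift invariance gives $\mathbf 1^\top G=0$. By (5), $\mathbf 1^\top W=0$ and $\mathbf 1^\top b=0$, so the logits lie in $\mathbf 1^\perp$.

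Now consider an SOCP. Suppose $Wu=0$ for a unit vector $u$. Then $H^\top u=0$ by (6). For $x\in\mathbb R^K$ and $w\in\mathbb R^N$,
$$(W+\varepsilon xu^\top)(H+\varepsilon uw^\top)=WH+\varepsilon^2xw^\top.$$
This perturbation changes $f$ by
$$\varepsilon^2\Big(x^\top Gw+\frac{\lambda_W}2\|x\|^2+\frac{\lambda_H}2\|w\|^2\Big)+o(\varepsilon^2).$$
The bracket must be nonnegative for all $x,w$, which gives $\|G\|\le\lambda$.

If there is no such $u$, then $W$ has rank $d\ge K-1$, so its range is $\mathbf 1^\perp$. By (5), $GG^\top W=\lambda^2W$. Also $GG^\top\mathbf 1=0$. Hence $GG^\top=\lambda^2P$ and $\|G\|=\lambda$. ∎

## A Properties of Link Losses

Fix $k$. Let $\pi(z)$ be the probability vector with $\pi_k=0$ and $\pi_j=\exp(z_j-z_k-s_k(z))$ for $j\ne k$. Then
$$\nabla s_k(z)=\pi(z)-y_k,\qquad\nabla s_k(tv_k)=-\nabla t_k. \tag{7}$$

**Lemma 3.** *Let $z,z'\in\mathbf 1^\perp$ be distinct, and put $s=s_k(z)$ and $s'=s_k(z')$. Let $a>0$ and $a'\ge0$. If $s=s'$ or $(a-a')(s-s')>0$, then*
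$$\langle a\nabla s_k(z)-a'\nabla s_k(z'),\ z-z'\rangle>0.$$

*Proof.* Write $\pi=\pi(z)$ and $\pi'=\pi(z')$. By (7), their Kullback–Leibler divergence is
$$\mathrm{KL}(\pi\|\pi')=\langle\nabla s_k(z),z-z'\rangle-(s-s').$$
Using this also with $z$ and $z'$ exchanged, the inner product in the lemma equals
$$(a-a')(s-s')+a\,\mathrm{KL}(\pi\|\pi')+a'\,\mathrm{KL}(\pi'\|\pi).$$
All three terms are nonnegative. If the first two vanish, then $s=s'$ and $\pi=\pi'$. Since $z_j-z_k=s+\log\pi_j$ for $j\neq k$, and $z,z'\in\mathbf 1^\perp$, this forces $z=z'$. ∎

**Lemma 4.** *For a link loss, every SOCP satisfies $s_k(z_{k,i})\le\sigma+B$ for all $k,i$.*

*Proof.* By (5),
$$\langle\nabla L_k(z_{k,i}),\,z_{k,i}-b\rangle=-N\lambda_H\|h_{k,i}\|^2\le0.$$
Since $\psi'>0$ and $s_k$ is convex, it follows that
$$s_k(z_{k,i})\le s_k(b)\le\sigma+\max_{j\ne k}(b_j-b_k)\le\sigma+\sqrt2\,\|b\|.$$
If there is a bias, Lemma 2 gives $\|b\|=\|G\mathbf 1\|/\lambda_b\le\lambda\sqrt N/\lambda_b$. Otherwise $b=0$. ∎

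The single inflection of FL was observed in [12, Appendix B.2]. We need the following form.

**Lemma 5.** *For FL with $\gamma>0$, there is $s_\gamma$ such that $\psi''>0$ on $(-\infty,s_\gamma)$ and $\psi''<0$ on $(s_\gamma,\infty)$. Also $\psi'(-\infty)=0$ and $\psi'(+\infty)=1$. Consequently, for each $\mu\in(0,1]$, the equation $\psi'(s)=\mu$ has a unique solution $s(\mu)$. It satisfies $s(\mu)<s_\gamma$ and*
$$(\psi'(s)-\mu)(s-s(\mu))>0\qquad\text{for all }s\ne s(\mu). \tag{8}$$

*Proof.* Put $p=1/(1+e^s)$, $q=1-p$ and $u=-\log p$. Then $\psi=q^\gamma u$ and $dp/ds=-pq$, so
$$\psi'=q^\gamma(q+\gamma pu),\qquad\psi''=pq^{\gamma+1}\Big(2\gamma+1-\gamma u+\frac{\gamma^2u}{e^u-1}\Big).$$
As $s$ increases, $u$ increases from $0$ to $\infty$, and the bracket decreases strictly from $(\gamma+1)^2$ to $-\infty$. The limits of $\psi'$ follow from its formula. In particular $\psi'>1$ on $[s_\gamma,\infty)$, which gives (8). ∎

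The bracket vanishes at $u=\log K_\gamma$. For $\gamma=2$ and $\gamma=3$, it is positive at $u=\log17$ and negative at $u=\log18$.

## B Proofs of Theorems 1–4

### B.1 Proof of Theorem 1

Under (a), Lemma 1 and (2) give
$$f\ge\operatorname{avg}\big[\phi(t_{k,i})+\mu t_{k,i}\big]+\Big(1-\frac\mu\kappa\Big)R+\frac\mu\kappa\Delta+\frac{\lambda_b}2\|b\|^2\ge\phi(t^\star)+\mu t^\star=\Phi(t^\star).$$
This value is attained on $\mathcal{NC}(t^\star)$. So every global minimizer has $b=0$, $\Delta=0$, and equality in (2) for each sample. When $\mu<\kappa$, we use here that $R=0$ implies $\Delta=0$.

Under (b), the same results give $f\ge\operatorname{avg}[\phi(t_{k,i})+\kappa|t_{k,i}|]$. The minimum of $\phi(t)+\kappa|t|$ is attained at some $t\ge0$, so it is the value of an NC solution. At a global minimizer, therefore, equality holds in (2), every $t_{k,i}$ is nonnegative, and $R=\kappa\bar t$. Again $\Delta=0$.

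In both cases $PW=W$ and $H=cW^\top Y$. The logit matrix is $SY$, where $S=cWW^\top\succeq0$ and $S\mathbf 1=0$. By equality in (2), each column of $S$ is constant off the diagonal. Since $S$ is symmetric, these constants agree. Hence $S=tP$ with $t\ge0$. ∎

### B.2 Proof of Theorem 2

Fix an SOCP and let
$$E=\operatorname{avg}\,\langle\nabla L_k(z_{k,i})+\mu\nabla t_k,\ z_{k,i}-t^\star v_k\rangle.$$
By (3), $E\ge0$, with equality only if $z_{k,i}=t^\star v_k$ for every sample. Expanding and using (5) and (6),
$$E=-R-\lambda_b\|b\|^2-t^\star\langle G,PY\rangle+\mu\bar t-\mu t^\star.$$

The matrix $PY$ has $K-1$ nonzero singular values, each equal to $\sqrt n$. Since $\|G\|\le\lambda$, we have $-\langle G,PY\rangle\le\lambda(K-1)\sqrt n=\kappa$. Now use $(\kappa-\mu)t^\star=0$ and $\bar t=(R-\Delta)/\kappa$ to obtain
$$0\le E\le-\Big(1-\frac\mu\kappa\Big)R-\frac\mu\kappa\Delta-\lambda_b\|b\|^2\le0.$$

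Thus $E=0$, $b=0$ and, as in B.1, $\Delta=0$. It follows that $WH=t^\star PY$ and $H=cW^\top Y$. Since $Y$ has full row rank, $cWW^\top=t^\star P$. So every SOCP lies in $\mathcal{NC}(t^\star)$.

A global minimizer exists and is an SOCP. Since $\mathcal{NC}(t^\star)$ is one orbit, all its points are global minimizers. ∎

### B.3 Proof of Theorem 3

**Sufficiency.** By Lemma 4, we may take $\Omega_k=\{z\in\mathbf 1^\perp:s_k(z)\le\sigma+B\}$. For $z\in\Omega_k\setminus\{t^\star v_k\}$, put $s=s_k(z)$ and $t=\sigma-s\ge-B$. Take $z'=t^\star v_k$, $a=\psi'(s)$ and $a'=\kappa$. Then
$$(a-a')(s-s')=\Phi'(t)(t-t^\star),$$
which is positive unless $s=s'$. Lemma 3 and (7) give (3) with $\mu=\kappa$, and Theorem 2 applies.

**Necessity.** Suppose there is no bias. Let $T$ consist of all $t>0$ with $\Phi'(t)=0$ and $\Phi''(t)\ge0$, together with $0$ if $\Phi'(0)\ge0$. We claim that $\mathcal{NC}(t_0)$ consists of SOCPs for each $t_0\in T$.

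Since $\phi$ is decreasing, (2) and Lemma 1 give
$$f\ge\operatorname{avg}\Phi(|t_{k,i}|),$$
with equality on $\mathcal{NC}(t_0)$. Perturb a point of $\mathcal{NC}(t_0)$ by $\delta$.

- If $t_0>0$, the margins are $t_0+O(\|\delta\|)$, and $\Phi(t)\ge\Phi(t_0)-o(|t-t_0|^2)$.
- If $t_0=0$, the margins are $O(\|\delta\|^2)$, and $\Phi(|t|)\ge\Phi(0)-o(|t|)$.

In both cases $f\ge\Phi(t_0)-o(\|\delta\|^2)$, which proves the claim.

Different margins give different orbits. If $f$ is benign, $T$ therefore has at most one element. Since $\Phi(t)\to\infty$ as $t\to\infty$, we get $T=\{t^\star\}$, where $t^\star$ minimizes $\Phi$ on $[0,\infty)$.

Suppose $\Phi'(t_1)=0$ for some $t_1\ge0$ other than $t^\star$. Then $t_1\notin T$, so $t_1>0$ and $\Phi''(t_1)<0$. The minimizers of $\Phi$ on $[0,t_1]$ and on $[t_1,\infty)$ then differ from $t_1$ and give two elements of $T$, a contradiction.

Hence $\Phi'$ has a constant nonzero sign on each of $[0,t^\star)$ and $(t^\star,\infty)$. Minimality of $t^\star$ determines these signs and gives (4). ∎

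### B.4 Proof of Theorem 4

The hypothesis implies $(\psi'(s)-\psi'(s'))(s-s')>0$ whenever $s'\le s_\theta$, $s\le\sigma+B$ and $s\ne s'$. By Lemma 3, for distinct $z,z'\in\mathbf 1^\perp$,
$$\langle\nabla L_k(z)-\nabla L_k(z'),\,z-z'\rangle>0\qquad\text{if }s_k(z')\le s_\theta\text{ and }s_k(z)\le\sigma+B. \tag{9}$$

**Step 1: each class has a sample with $s_k\le s_\theta$.** Fix an SOCP and a class $k$. Put $a_i=\psi'(s_k(z_{k,i}))$ and $g=\sum_i\nabla L_k(z_{k,i})$. Lemma 2 gives $\|g\|\le N\lambda\sqrt{n_k}$.

By (7), the entries of $g$ sum to zero and $g_k=-\sum_ia_i$. Cauchy–Schwarz then gives $\|g\|\ge\sqrt{K/(K-1)}\sum_ia_i$. So the mean of the $a_i$ is at most $\theta$, and $a_{i_0}\le\theta$ for some $i_0$. By Lemma 4 and the hypothesis, $s_k(z_{k,i_0})\le s_\theta$.

**Step 2: the class collapses to that sample.** By (5),
$$\langle\nabla L_k(z_{k,i})-\nabla L_k(z_{k,i_0}),\ z_{k,i}-z_{k,i_0}\rangle=-N\lambda_H\|h_{k,i}-h_{k,i_0}\|^2.$$
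The left side is nonnegative by (9) and Lemma 4. Hence $h_{k,i}=h_{k,i_0}$ for all $i$, and every sample has $s_k\le s_\theta$.

**Step 3: any two SOCPs lie in one orbit.** Mark the quantities at a second SOCP with primes. We have
$$|\langle G,W'H'\rangle|\le\lambda\|W'\|_F\|H'\|_F\le R',$$
and likewise $|\langle G',WH\rangle|\le R$. With (6), this gives $\langle G-G',WH-W'H'\rangle\le0$. By (5),
$$\operatorname{avg}\,\langle\nabla L_k(z_{k,i})-\nabla L_k(z'_{k,i}),\ z_{k,i}-z'_{k,i}\rangle\le-\lambda_b\|b-b'\|^2.$$
By (9) and Step 2, all logits agree and $b=b'$. So $WH=W'H'$; call this matrix $Z$.

Equation (6) gives
$$(WW^\top)^2=\frac{\lambda_H}{\lambda_W}ZZ^\top,\qquad(H^\top H)^2=\frac{\lambda_W}{\lambda_H}Z^\top Z.$$
Thus $Z$ determines the joint Gram matrix of the rows of $W$ and the columns of $H$. Two families of vectors in $\mathbb R^d$ with the same Gram matrix differ by an orthogonal map. ∎

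## C Proofs of Corollaries 1–3

**Corollary 1.** For (a), let $\mu=\min\{\kappa,\psi'(\sigma)\}\in(0,1]$ and $t^\star=\sigma-s(\mu)$. Since $\psi'(\sigma)\ge\mu$, (8) gives $t^\star\ge0$. If $\mu<\kappa$, then $\psi'(\sigma)=\mu$ and $t^\star=0$. So the pair is admissible.

Apply Lemma 3 with $z'=t^\star v_k$, $a=\psi'(s_k(z))$ and $a'=\mu$. By (7) and (8), condition (3) holds on all of $\mathbf 1^\perp$, and Theorem 2 gives (a). For (b), Lemma 5 verifies the hypothesis of Theorem 4 with $s_\theta=s(\theta)$. ∎

**Corollary 2.** On $(-\infty,s_1]$, the function $\psi'$ is positive and strictly increasing. Its limit at $-\infty$ is $0$, because $\psi$ is bounded below. Hence $\psi'$ crosses any level in $(0,m)$ at a single point to the left of $s_1$, and it stays above that level up to $\sigma+B$. Apply Theorem 4 at level $\theta$, or Theorem 3(a) at level $\kappa$. In the latter case $t^\star>\sigma-s_1>0$.

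It remains to check the examples. FL is covered by Lemma 5. For the others, $\ell$ is $C^2$ at $p=1$ with $\ell'(1)<0$. Therefore
$$\psi''=p(1-p)\big[p(1-p)\ell''(p)+(1-2p)\ell'(p)\big]$$
is positive for $p$ near $1$. ∎

**Corollary 3.** Coercivity makes every trajectory bounded. Bounded gradient trajectories of a real analytic function converge to a critical point [16].

The time-one map of the flow is $C^1$ with everywhere invertible Jacobian. At a strict saddle its Jacobian is $\exp(-\nabla^2f)$, which has an eigenvalue larger than $1$. By [17, Theorem 2], for a $C^1$ map with everywhere invertible Jacobian, the points whose iterates converge to such unstable fixed points form a null set. So almost every trajectory converges to an SOCP, which is a global minimizer. ∎

## D Proof of Theorem 5

If $K\le K_\gamma$, then $\sigma\le s_\gamma$. So $\Phi'$ is strictly increasing on $[0,\infty)$ and eventually positive, and (4) holds with $B=0$. From now on let $K>K_\gamma$, so that $\sigma>s_\gamma$.

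**The thresholds.** Let $A(t)=(\psi(\sigma)-\psi(\sigma-t))/t$, the mean of $\psi'$ on $[\sigma-t,\sigma]$. Then
$$\Phi(t)-\Phi(0)=t\,(\kappa-A(t))\qquad(t>0). \tag{10}$$
By Lemma 5,
$$A(0+)=\kappa_->1,\qquad A(\sigma-s_\gamma)>\kappa_-,\qquad A(\infty)=0,\qquad A<\kappa_+.$$
So $A$ attains its maximum $\kappa_c\in(\kappa_-,\kappa_+)$ at some $t_c>0$.

Given $\eta>0$, choose $\bar s$, independent of $K$, with $\psi'\le1+\eta$ on $[\bar s,\infty)$. Suppose $\sigma>\bar s$, and consider $t\le\sigma-\bar s$ and $t>\sigma-\bar s$ separately. Since $\psi\ge0$ and $\psi(\sigma)\le\log K$,
$$\kappa_c\le\max\Big\{1+\eta,\ \frac{\log K}{\log(K-1)-\bar s}\Big\}.$$
Hence $\kappa_c\to1$ as $K\to\infty$.

**Part (a).** If $\kappa<\kappa_-$, then $\psi'$ meets the level $\kappa$ exactly once on $(-\infty,\sigma]$, crossing it from below, so (4) holds. If $\kappa>\kappa_+$, then $\Phi'>0$ and (4) holds with $t^\star=0$.

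If $\kappa\in[\kappa_-,\kappa_+]$, then $\Phi'$ vanishes at some $t_1\ge\sigma-s_\gamma>0$. Condition (4) would force $t^\star=t_1$ and hence $\Phi'(0)<0$. But $\Phi'(0)=\kappa-\kappa_-\ge0$. Theorem 3(b) gives the claim.

**Part (b).** The function $\ell(p)=\sum_{j\ge1}(1-p)^{\gamma+j}/j$ is convex, and the softmax probabilities of $b$ have mean $1/K$. Jensen's inequality gives
$$f(0,0,b)\ge f(0,0,0)+\frac{\lambda_b}2\|b\|^2. \tag{11}$$
By (7), $\nabla L_k(0)=-\kappa_-\nabla t_k$. For $x=(W,H,b)$ near the origin, $WH=O(\|x\|^2)$. Expanding in $WH$, and then using Lemma 1 and (11), gives
$$f(x)=f(0,0,b)-\kappa_-\bar t+R+o(\|x\|^2)\ge f(0)+\Big(1-\frac{\kappa_-}\kappa\Big)R+\frac{\lambda_b}2\|b\|^2+o(\|x\|^2).$$
So the origin is a strict local minimizer when $\kappa>\kappa_-$. When $\kappa<\kappa_c$, (10) gives $\Phi(t_c)<\Phi(0)$, so it is not global.

**Part (c).** We construct a point that gives one class a negative margin. Put
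$$\varepsilon=\frac{t_c}{K-1},\qquad D=\operatorname{diag}(t_c,\dots,t_c,-\varepsilon),\qquad S=PDP,\qquad b_0=\frac1KPD\mathbf 1.$$
For $x\in\mathbf 1^\perp$, Cauchy–Schwarz gives $x_K^2\le(K-1)\sum_{j<K}x_j^2$, so $x^\top Dx\ge0$. Thus $S\succeq0$, and its rank is at most $K-1\le d$.

Choose $W_0$ with $cW_0W_0^\top=S$, and let $H_0=cW_0^\top Y$. Then $PW_0=W_0$ and $\Delta=0$. The logits of class $k$ are
$$Sy_k+b_0=PDy_k=D_{kk}v_k.$$
By Lemma 1,
$$f(W_0,H_0,b_0)=\frac{(K-1)\Phi(t_c)+\Phi(-\varepsilon)}K+\frac{\lambda_b}2\|b_0\|^2. \tag{12}$$

At $\kappa=\kappa_c$, (10) gives $\Phi(t_c)=\Phi(0)=\min_{t\ge0}\Phi(t)$. Also $\Phi'(t)\ge\kappa_c-\kappa_->0$ for $t\le0$, so $\Phi(-\varepsilon)<\Phi(0)$. The first term of (12) is therefore strictly below $\min_{t\ge0}\Phi(t)$.

That term is affine in $\kappa$. The minimum is finite and concave in $\kappa>0$, hence continuous. The vector $b_0$ depends only on $K$ and $\gamma$. So there are an open interval $I\ni\kappa_c$ and $\lambda_0>0$, depending only on $K$ and $\gamma$, such that
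$$\min f<\min_{t\ge0}\Phi(t)\qquad\text{for }\kappa\in I,\ \lambda_b<\lambda_0. \tag{13}$$

Finally, suppose that for such penalties a global minimizer $(W,H,b)$ has $(W,H,0)\in\mathcal{NC}(t)$. If $t=0$, then $b=0$ by (11). If $t>0$, then $H\mathbf 1=0$, so $W^\top G\mathbf 1=0$ by (5). The range of $W$ is $\mathbf 1^\perp$, which contains $G\mathbf 1$. Hence $G\mathbf 1=0$, and again $b=0$. In both cases $\min f=\Phi(t)$, contradicting (13). ∎
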